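# The Sharp Exponent for Fixed Barrier Updates in a Full-NT Step Infeasible Algorithm for Spectrally Well-Conditioned Mixed Symmetric Cone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed symmetric cone linear complementarity problems of rank $r$ with a self-adjoint positive semidefinite operator. We assume that its Schur complement $S$ satisfies $\|h-Sh\|_\infty\le c\|h+Sh\|_\infty$ in the spectral norm, for a fixed $c\in(0,1)$. Put $\alpha=\frac2\pi\arctan c<\frac12$. Started from equal and sufficiently large multiples of the identity, the full Nesterov–Todd step infeasible interior-point algorithm with suitable fixed parameters takes $O(r^{\alpha}L\log r)$ steps, where $L$ is the usual logarithmic accuracy factor. The exponent is optimal for fixed barrier updates: if $\beta<\alpha$ and $r$ is large, each update $\theta\in[r^{-\beta},\frac12]$ fails on some such problem over the semidefinite cone. Adaptive updates of size at most $\frac12$ still need $r^{\alpha/(1+\alpha)-o(1)}$ iterations in the worst case. On the orthant the same hypothesis gives $O(L\log\log r)$ steps.

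*Mathematics Subject Classification.* 90C33, 90C51, 47B10.

*Key words and phrases.* Mixed linear complementarity problem, Symmetric cone, Infeasible interior-point method, Spectral norm, Triangular truncation.

## 1. Introduction

Let $\mathcal U$ and $\mathcal V$ be Euclidean Jordan algebras (EJAs), let $r\ge2$ be the rank of $\mathcal V$, and let $\mathcal K$ be its cone of squares. The mixed symmetric cone linear complementarity problem (MSLCP) asks for $(x,y,s)\in\mathcal K\times\mathcal U\times\mathcal K$ with

$$
\begin{pmatrix}s\\0\end{pmatrix}=M\begin{pmatrix}x\\y\end{pmatrix}+\begin{pmatrix}q_1\\q_2\end{pmatrix},\qquad x\circ s=0,\qquad M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}.
\tag{1.1}
$$

Throughout, $M$ is self-adjoint and positive semidefinite, and $M_{22}$ is positive definite. We write

$$S=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad \bar q=q_1-M_{12}M_{22}^{-1}q_2 .$$

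Full-step infeasible interior-point methods go back to Roos [15]. Gu et al. [5] extended them to symmetric optimization with the Nesterov–Todd (NT) direction. Nakhaei Amroudi et al. [12] formulated such an algorithm for (1.1), with a fixed barrier update $\theta=1/(66r)$ and a stated bound of $O(rL)$ iterations. For general monotone problems the benchmark is $O(\sqrt r\,L)$, attained for example by the homogeneous algorithms of Yoshise [18]. On the orthant, Vladu [17] obtained $\tilde O(r^{1/3})$ iterations for symmetric M-matrices. Ma et al. [9] improved the dependence on the handicap of sufficient problems by analyzing Newton steps in a new norm.

The setting of [12] has two unusual features. The operator is self-adjoint, and the starting point is calibrated by the norm $\|S\|_\infty$, which we understand as the operator norm induced by the spectral norm. This suggests a question that we have not seen asked: *how large can $\theta$ be when $S$ is well conditioned in that norm?* We express the conditioning by

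$$
\|h-Sh\|_\infty\le c\,\|h+Sh\|_\infty\qquad(h\in\mathcal V),
\tag{1.2}
$$

with a fixed $c\in(0,1)$. In the Frobenius norm, this inequality would say that the spectrum of $S$ lies in $[\frac{1-c}{1+c},\frac{1+c}{1-c}]$. Condition (1.2) holds whenever $\|I-S\|_\infty\le 2c/(1+c)$. Up to a scalar multiple, it therefore covers every symmetric strictly diagonally dominant matrix with positive diagonal, for some $c<1$.

We show that the best fixed update is $\theta=r^{-\alpha+o(1)}$, where

$$\alpha=\frac2\pi\arctan c .$$

More precisely, assume (1.2), and start from multiples of the identity that dominate the solution and have a fixed ratio.

- With a centering threshold depending only on $c$, an update of order $1/(r^\alpha\log r)$ works on every symmetric cone. The number of NT steps is $O(r^\alpha L\log r)$, which is $o(\sqrt r\,L)$ for every fixed $c<1$.
- For $\beta<\alpha$ and large $r$, each fixed $\theta\in[r^{-\beta},\frac12]$ fails on some problem over the $r\times r$ semidefinite cone.
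- For $\beta<\alpha/(1+\alpha)$ and large $r$, there is one problem on which every adaptive rule with $\theta\le\frac12$ needs at least $r^\beta$ iterations.

The power of $r$ comes from noncommutativity, since on the orthant a constant $\theta$ works. The lower bounds concern this algorithm, not all methods for (1.1). The exponent does, however, have an algorithm-free meaning: under (1.2), the worst spectral-norm Lipschitz constant of the solution map is also $r^{\alpha+o(1)}$.

Several ingredients are borrowed. We rewrite (1.1) as in van Bokhoven's modulus method (see [11]). We invert the Newton system by a Neumann series in a $p$-norm, in the spirit of Meyers' estimate for elliptic equations [10]. The link between the matrix absolute value and triangular truncation is taken from Davies [2]. The sharp constant for the Hilbert transform is due to Pichorides [14] in the scalar case. For Schatten classes it was known when $p$ is a power of two (see [13]), and Long [8] recently obtained it for all $p$ using the measures of Heinävaara [7]. The passage from Fourier multipliers to Toeplitz matrices is a standard transference [13]. Our contribution is the resulting analysis of the NT step and the construction of self-adjoint problems that match it.

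Section 2 collects the norm inequalities. Section 3 describes the algorithm. Section 4 proves the upper and lower bounds, and Section 5 contains closing remarks.

## 2. Preliminaries

We follow [3] for EJAs. The identity is $e$, the inner product is $\langle x,s\rangle=Tr(x\circ s)$, and $P$ is the quadratic representation. For $1\le p\le\infty$, let $\|x\|_p$ be the $\ell_p$-norm of the eigenvalues of $x$. These norms are nonincreasing in $p$, and

$$\|x\|_2=\|x\|_F,\qquad \|x\|_p\le r^{1/p}\|x\|_\infty,\qquad |\langle x,s\rangle|\le\|x\|_1\|s\|_\infty .$$

For a linear map, $\|\cdot\|_p$ is the induced norm. The algebra of real symmetric $N\times N$ matrices is $\mathbb S^N$.

For $w\in\operatorname{int}\mathcal K$, the map $G=P(w)^{1/2}$ is a self-adjoint positive definite automorphism of $\mathcal K$. It satisfies $Ge=w$ and $(Gu)^{-1}=G^{-1}u^{-1}$. Define

$$T_w=(G-G^{-1})(G+G^{-1})^{-1},\qquad \Sigma_w=2(G+G^{-1})^{-1}.$$

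These maps are self-adjoint, they commute, and $T_w^2+\Sigma_w^2=I$. For $2\le p<\infty$ put

$$\Lambda_p=\cot\frac{\pi}{2p}.$$

Note that $c\Lambda_p<1$ exactly when $p<1/\alpha$.

**Lemma 2.1** (Gowda [4]). *Every linear map $C$ on $\mathcal V$ satisfies $\|C\|_p\le\|C\|_1^{1/p}\|C\|_\infty^{1-1/p}$. If $C$ is self-adjoint, then $\|C\|_1=\|C\|_\infty$ by duality, and so $\|C\|_p\le\|C\|_\infty$.*

**Lemma 2.2** (Heinävaara [7]). *For Hermitian matrices $D_1,D_2$ and $p\ge1$, there is a positive measure $\mathfrak m$ on $\mathbb R^2$ such that*

$$\|t_1D_1+t_2D_2\|_p^p=\int|t_1a_1+t_2a_2|^p\,d\mathfrak m(a_1,a_2)\qquad(t_1,t_2\in\mathbb R).$$

The next lemma is a form of the sharp matrix Hilbert transform inequality [8]. We claim no novelty for it, but we include a proof of the version that we need.

**Lemma 2.3.** *Let $D_1,D_2$ be Hermitian, and suppose that all eigenvalues of $D_1+iD_2$ lie on the imaginary axis. Then $\|D_1\|_p\le\tan(\frac\pi{2p})\|D_2\|_p$ for $1<p<2$.*

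*Proof.* For $\zeta\in\mathbb C$ let $\psi(\zeta)=\operatorname{Re}\big[(|\operatorname{Im}\zeta|+i\operatorname{Re}\zeta)^p\big]$. This function is continuous, and off the real axis it is harmonic with $|\nabla\psi|=p|\zeta|^{p-1}$. It satisfies $\psi(t\zeta)=|t|^p\psi(\zeta)$ for real $t$, and

$$\psi(\zeta)=\frac{p\sin(\pi p/2)}{2\pi}\int_0^\infty\log|1-t\zeta^2|\;t^{-1-p/2}\,dt .$$

Let $U(\lambda)$ be the sum of $\psi$ over the eigenvalues of $D_1+\lambda D_2$. Then $U$ is continuous. It is also subharmonic, being a positive mixture of the functions $\log|\det(I-t(D_1+\lambda D_2)^2)|$. The function

$$V(\lambda)=\int\psi(a_1+\lambda a_2)\,d\mathfrak m$$

is continuous, and it is harmonic in the upper half-plane. By Lemma 2.2, $U=V$ on $\mathbb R$.

As $|\lambda|\to\infty$, both functions equal $\psi(\lambda)\|D_2\|_p^p+O(|\lambda|^{p-1})$. For $V$ this follows from the gradient bound and Hölder's inequality. For $U$, note that $\lambda D_2$ is normal. By the Bauer–Fike theorem and continuity, its eigenvalues can be matched with those of $D_1+\lambda D_2$ within a distance independent of $\lambda$, and the gradient bound applies again.

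Since $p-1<1$, the Phragmén–Lindelöf principle gives $U\le V$ in the upper half-plane. As $\psi\ge0$ on the imaginary axis, $V(i)\ge U(i)\ge0$. Pichorides' inequality [14] states that, for some $B_p>0$ and all real $a_1,a_2$,

$$|a_1|^p\le\tan^p\!\Big(\frac{\pi}{2p}\Big)|a_2|^p-B_p\,\psi(a_1+ia_2).$$

Integrating it against $\mathfrak m$ proves the lemma. □

**Lemma 2.4.** *Let $w,x,s\in\operatorname{int}\mathcal K$. Then*

(a) *$\|\Sigma_w\|_p\le1$ for $1\le p<\infty$;*

(b) *$\|T_w\|_p\le\Lambda_p$ for $2\le p<\infty$;*

(c) *$\|P(x)^{1/2}s-e\|_p\le\|x\circ s-e\|_p$ for $1\le p<\infty$.*

*Proof.* Each inequality, applied to a given vector, takes place in the subalgebra $\mathcal A$ generated by $e$ and two elements. By the Shirshov–Cohn theorem [6], $\mathcal A$ is special. Hence each simple ideal of $\mathcal A$ has a unital embedding $\pi_j$ into an algebra of complex Hermitian matrices. Extend $\pi_j$ by zero on the other ideals. Associative inner products on a simple EJA are proportional [3]. So there are $\kappa_j>0$ with $Tr=\sum_j\kappa_j\operatorname{tr}\pi_j$ on $\mathcal A$, and thus

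$$\|u\|_p^p=\sum_j\kappa_j\|\pi_ju\|_p^p\qquad(u\in\mathcal A).$$

It therefore suffices to treat Hermitian matrices, where $P(W)H=WHW$.

(a) In an eigenbasis of $W$, with eigenvalues $\exp t_j$, the map $\Sigma_W$ multiplies the $(j,l)$ entry by $\operatorname{sech}\frac{t_j+t_l}2$. Hence

$$\Sigma_WH=\int_{\mathbb R}W^{it}HW^{it}\operatorname{sech}(\pi t)\,dt ,$$

which is an average of isometries.

(b) Write $H=WYW+Y$ with $Y$ Hermitian, so that $T_WH=WYW-Y$. Put

$$D_1=\begin{bmatrix}0&iT_WH\\-iT_WH&0\end{bmatrix},\qquad D_2=\begin{bmatrix}0&H\\H&0\end{bmatrix}.$$

Then $(D_1+iD_2)^2=-4\operatorname{diag}\big((WY)^2,(YW)^2\big)$, and $WY$ has real eigenvalues. For $p>2$, Lemma 2.3 with the conjugate exponent $p'$ gives $\|T_W\|_{p'}\le\tan\frac\pi{2p'}=\Lambda_p$. Since $T_W$ is self-adjoint, (b) follows by duality. The case $p=2$ follows from $T_W^2+\Sigma_W^2=I$.

(c) For positive definite $X$ and $Y$, the matrix $X^{1/2}YX^{1/2}-I$ is similar to $XY-I$, whose Hermitian part is $X\circ Y-I$. By Ky Fan's theorem [1, Chapter III], the real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its Hermitian part. □

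**Corollary 2.5.** *For $2\le p<\infty$, the maps $\varphi(z)=(z^2+4e)^{1/2}$ and $z\mapsto|z|$ are $\Lambda_p$-Lipschitz in $\|\cdot\|_p$.*

*Proof.* The map $w\mapsto z=w-w^{-1}$ is a diffeomorphism from $\operatorname{int}\mathcal K$ onto $\mathcal V$, and $\varphi(z)=w+w^{-1}$. The derivative of inversion is $-P(w)^{-1}$, so $\varphi'(z)=T_w$. Now use Lemma 2.4(b) and $|z|=\lim_{t\downarrow0}t\varphi(z/t)$. □

## 3. The Infeasible Algorithm and Its Cayley Form

We recall the algorithm of [12]. It starts from $(x^0,y^0,s^0)=(\rho_pe,0,\rho_de)$ with $\mu^0=\rho_p\rho_d$. The numbers $\rho_p,\rho_d>0$ are assumed to satisfy

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d\tag{3.1}$$

for a solution $(x^*,y^*,s^*)$. For $0<\nu\le1$, the perturbed problem $P_\nu$ has the linear constraint

$$\begin{pmatrix}s\\0\end{pmatrix}-M\begin{pmatrix}x\\y\end{pmatrix}-\begin{pmatrix}q_1\\q_2\end{pmatrix}=\nu\,\mathbf r^0,$$

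where $\mathbf r^0$ is the value of the left side at the starting point. We always have $\mu=\nu\mu^0$.

Let $(x,y,s)$ be strictly feasible for $P_\nu$, that is, it satisfies this constraint and $x,s\in\operatorname{int}\mathcal K$. Let $w$ be its NT scaling point, defined by $x=P(w)s$. With $G=P(w)^{1/2}$, put

$$v=\frac{G^{-1}x}{\sqrt\mu}=\frac{Gs}{\sqrt\mu},\qquad\delta_p=\|e-v^2\|_p .$$

The algorithm uses only $\delta_2$. The other values of $p$ serve the analysis.

A *full NT step with parameter* $\theta\in[0,1)$ solves

$$M\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}-\begin{pmatrix}\Delta s\\0\end{pmatrix}=\theta\nu\,\mathbf r^0,\qquad d_x+d_s=(1-\theta)v^{-1}-v,\tag{3.2}$$

where $\Delta x=\sqrt\mu\,Gd_x$ and $\Delta s=\sqrt\mu\,G^{-1}d_s$. It then adds $(\Delta x,\Delta y,\Delta s)$ to the iterate and multiplies $\nu$ and $\mu$ by $1-\theta$.

```
Input: accuracy ε > 0, update θ, threshold τ, scalars ρ_p, ρ_d.
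(x, y, s) := (ρ_p e, 0, ρ_d e);  ν := 1;  μ := μ⁰;
while max(rμ, ν‖r⁰‖_F) ≥ ε do
    feasibility step: a full NT step with parameter θ;
    while δ₂ ≥ τ do
        centering step: a full NT step with parameter 0.
```

Figure 1. The full-NT step infeasible algorithm.

We call a run *successful* if it terminates and all its iterates are strictly feasible. In the *adaptive* version, $\theta$ may be chosen anew in each main iteration. We set

$$L=1+\log^+\frac{\max\{r\mu^0,\|\mathbf r^0\|_F\}}{\varepsilon},\qquad\omega=\frac{\rho_p+\rho_d}{\sqrt{\rho_p\rho_d}}\ge2 .$$

From now on we assume (1.2). The Cayley transform $C=(I-S)(I+S)^{-1}$ is self-adjoint and $\|C\|_\infty\le c$. By Lemma 2.1,

$$\|C\|_p\le c\qquad(1\le p\le\infty).\tag{3.3}$$

This is where the symmetry of $M$ is used.

The variable $y$ is determined by $x$ and $\nu$, so we suppress it. Eliminating it from $P_\nu$ gives $s-Sx-\bar q=\nu(s^0-Sx^0-\bar q)$. We apply $-(I+C)$ and use $(I+C)S=I-C$. The constraint becomes

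$$x-s-C(x+s)=(1-\nu)a+\nu a^0,\tag{3.4}$$

where $a=-(I+C)\bar q$ and $a^0=x^0-s^0-C(x^0+s^0)$.

Conversely, let $C$ be self-adjoint with $\|C\|_\infty\le c$, and let $a\in\mathcal V$. Then the pair $(C,a)$ comes from an MSLCP satisfying (1.2). Take $M_{11}=(I-C)(I+C)^{-1}$, $M_{12}=0$, $M_{22}=I$, $q_1=-(I+C)^{-1}a$ and $q_2=0$.

The solutions of (1.1) correspond to the fixed points

$$z^*=C|z^*|+a,\qquad x^*=\tfrac12(|z^*|+z^*),\qquad s^*=\tfrac12(|z^*|-z^*).\tag{3.5}$$

Likewise, the $\mu$-center of $P_\nu$ is $\sqrt\mu\,(w(\nu),w(\nu)^{-1})$, where $z(\nu)=w(\nu)-w(\nu)^{-1}$ solves

$$z(\nu)=C\varphi(z(\nu))+\frac{(1-\nu)a+\nu a^0}{\sqrt{\nu\mu^0}} .\tag{3.6}$$

Both fixed points exist and are unique, by (3.3) and Corollary 2.5 with $p=2$. Moreover, (3.5) gives

$$\max\{\|x^*\|_\infty,\|s^*\|_\infty\}=\|z^*\|_\infty\le\frac{\|a\|_\infty}{1-c}.\tag{3.7}$$

In particular, any positive $\rho_p=\rho_d\ge2\|\bar q\|_\infty/(1-c)$ satisfies (3.1), with $\omega=2$.

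## 4. Analysis of the Method

For a full NT step with parameter $\theta$, put

$$b=d_x+d_s=(1-\theta)v^{-1}-v,\qquad d=d_x-d_s,\qquad f=\theta\sqrt{\nu/\mu^0}\,(a-a^0).$$

A superscript $+$ refers to the new iterate and the updated $\mu$.

**Lemma 4.1.** *Let $2\le t<\infty$, and suppose that $E=\frac14(\|b\|_t^2+\|d\|_t^2)<1-\theta$. Then the new iterate is strictly feasible and $\delta^+_{t/2}\le E/(1-\theta)$.*

*Proof.* Since $d_x\circ d_s=(b^2-d^2)/4$, we have $\|d_x\circ d_s\|_\infty\le\|d_x\circ d_s\|_{t/2}\le E$. Hence, for $0\le\lambda\le1$,

$$(v+\lambda d_x)\circ(v+\lambda d_s)=(1-\lambda)v^2+\lambda\big((1-\theta)e+\lambda\,d_x\circ d_s\big)\in\operatorname{int}\mathcal K .$$

A point of $\partial\mathcal K$ is annihilated by a nonzero idempotent, and its product with any element is orthogonal to that idempotent. So neither factor meets $\partial\mathcal K$, which proves strict feasibility.

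The element $(v^+)^2$ has the same eigenvalues as $P(v+d_x)^{1/2}(v+d_s)/(1-\theta)$; see [12, Lemma 4.4] and [16]. Lemma 2.4(c) and the identity above with $\lambda=1$ give the bound. □

### 4.1. Upper bound for the search direction

For $2\le t<1/\alpha$ let

$$K_t=\Lambda_t+\frac1{1-c\Lambda_t}.$$

This number is at least $2$ and increases with $t$.

**Lemma 4.2.** *The direction $d$ is determined by*

$$\zeta=C(T_w\zeta+\Sigma_wb)+f,\qquad d=\Sigma_w\zeta-T_wb.\tag{4.1}$$

*For arbitrary $b,f\in\mathcal V$, this system defines a linear map $d=D_w(b,f)$, and*

$$\|D_w(b,0)\|_2\le\|b\|_2,\qquad\|D_w(b,f)\|_t\le K_t(\|b\|_t+\|f\|_t)\quad(2\le t<1/\alpha).$$

*Proof.* Put $\zeta=(\Delta x-\Delta s)/\sqrt\mu$ and $u=(\Delta x+\Delta s)/\sqrt\mu$. By (3.4), the linear equation in (3.2) reads $\zeta=Cu+f$. Substituting $d_x=(b+d)/2$ and $d_s=(b-d)/2$ gives

$$\Sigma_w\zeta=T_wb+d,\qquad\Sigma_wu=b+T_wd .$$

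Since $T_w^2+\Sigma_w^2=I$, it follows that $u=T_w\zeta+\Sigma_wb$. This proves (4.1).

The same identity gives $\|d\|_2^2+\|u\|_2^2=\|b\|_2^2+\|\zeta\|_2^2$. If $f=0$, then $\|\zeta\|_2\le\|u\|_2$, and the first bound follows.

By (3.3) and Lemma 2.4, $\|CT_w\|_t\le c\Lambda_t<1$. So (4.1) is uniquely solvable, and

$$\|\zeta\|_t\le\frac{\|b\|_t+\|f\|_t}{1-c\Lambda_t},\qquad\|d\|_t\le\|\zeta\|_t+\Lambda_t\|b\|_t.\qquad\square$$

### 4.2. Value for θ

Let $\bar K=K_{\max\{2,\,1/(2\alpha)\}}$ and $\tau_c=\bar K^{-2}\le\frac14$. These constants depend only on $c$. By Lemma 4.1, each step halves the index of the norm in which the error is small. A bounded number of steps therefore returns the iterate to the Frobenius neighborhood.

**Lemma 4.3.** *Assume (3.1). Let $2\le p<1/\alpha$, $\tau=\tau_c$ and*

$$0<\theta\le\frac{\tau}{3\omega K_p\,r^{1/p}}.\tag{4.2}$$

*If a main iteration starts strictly feasible with $\delta_2<\tau$, then it stays strictly feasible and ends after at most $\log_2p$ NT steps.*

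*Proof.* We have $a-a^0=(I-C)(x^*-x^0)-(I+C)(s^*-s^0)$. By (3.1), $\|a-a^0\|_\infty\le2(\rho_p+\rho_d)$, and so $\|f\|_p\le2\omega\theta r^{1/p}$.

For the feasibility step, write $b=b'+b''$ with $b'=v^{-1}-v$ and $b''=-\theta v^{-1}$. Since $\lambda_{\min}(v)\ge\sqrt3/2$,

$$\|b'\|_2\le1.16\,\tau,\qquad\|b''\|_p+\|f\|_p\le3\omega\theta r^{1/p}\le\tau/K_p .$$

Apply the first bound of Lemma 4.2 to $(b',0)$ and the second to $(b'',f)$. This gives $\|d\|_p\le2.16\,\tau$. Also $\|b\|_p\le1.66\,\tau$. In Lemma 4.1 we thus have $E\le2\tau^2\le\tau/2$ and $\theta\le1/48$. The new iterate is strictly feasible and has $\delta_{p/2}<\tau$.

Now consider a centering step from a point with $\delta_t<\tau$, where $2<t\le p/2$. Here $f=0$, $\|b\|_t^2\le\frac43\tau^2$ and $\|d\|_t\le\bar K\|b\|_t$. By Lemma 4.1, the new iterate is strictly feasible and

$$\delta^+_{t/2}\le\tfrac13(1+\bar K^2)\tau^2<\tau .$$

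So after $j$ steps in all, $\delta_{p/2^j}<\tau$. Once $p/2^j\le2$, this implies $\delta_2<\tau$. That happens by $j=\max\{1,\lceil\log_2p\rceil-1\}\le\log_2p$. □

### 4.3. Problems that force a small θ

The construction has three stages. We first build a matrix block that converts an input of size $1$ on $k$ blocks into an output of size nearly $k^\alpha$. We then connect such blocks in a tree. Finally, we make the central path pass through the resulting scaling point.

**Lemma 4.4.** *Let $0<\beta<\frac12$ and $c_0=\tan(\pi\beta/2)$. For every sufficiently large integer $k$, there are $N$, a positive definite $w_0\in\mathbb S^N$, a self-adjoint map $C_0$ on $\mathbb S^N$ with $\|C_0\|_\infty\le c_0$, and $g,h\in\mathbb S^N$ with the following properties. Here $T_0=T_{w_0}$, $\Sigma_0=\Sigma_{w_0}$ and $\Gamma=T_0(I-C_0T_0)^{-1}$.*

(i) *$\|g\|_\infty\le1$, $\|h\|_\infty\le1$ and $\|h\|_1\le N/k$.*

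(ii) *$C_0\Sigma_0e=0$ and $\langle g,\Sigma_0e\rangle=\langle h,\Sigma_0e\rangle=0$.*

(iii) *$\Gamma$ is self-adjoint, $\|\Gamma\|_2\le(1-c_0)^{-1}$, and $\langle h,\Gamma g\rangle\ge\frac12Nk^{\beta-1}$.*

*Proof.* Let $N=2n$, where $n\to\infty$ with $k$ fixed. We use functions $\psi\in L^2(-\pi,\pi)$ with real Fourier coefficients, that is, with $\psi(-t)=\overline{\psi(t)}$. Let $\mathcal T(\psi)=(\hat\psi(j-l))_{j,l=1}^n$ be the real Toeplitz matrix of $\psi$. Its transpose is $\mathcal T(\bar\psi)$, and its operator norm is at most $\sup|\psi|$. Write

$$[X]=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad[\psi]=[\mathcal T(\psi)],$$

and let $\approx$ denote equality up to $o(\sqrt n)$ in the Frobenius norm.

We need two facts about Toeplitz matrices. First,

$$\frac1N\langle[\psi],[\chi]\rangle=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\hat\psi(j)\hat\chi(j)\longrightarrow\frac1{2\pi}\int_{-\pi}^{\pi}\psi\bar\chi\,dt .\tag{4.3}$$

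Second, for bounded $\chi$,

$$\mathcal T(\chi)\mathcal T(\psi)\approx\mathcal T(\chi\psi)\approx\mathcal T(\psi)\mathcal T(\chi).\tag{4.4}$$

If $\psi$ is a trigonometric polynomial, these matrices differ in boundedly many rows or columns, each of bounded norm. The general case follows by approximation, since $\|\mathcal T(\psi)\|_F^2\le n\sum_j\hat\psi(j)^2$.

Let $U=\mathcal T(\exp(\frac{i\pi}4\operatorname{sgn}t))$, and define

$$C_0\begin{bmatrix}Y&X\\X^T&Z\end{bmatrix}=c_0\,[UX^TU].$$

Since $U$ is a contraction, $\|C_0\|_\infty\le c_0$. The map $C_0$ is self-adjoint because $\operatorname{tr}(U^TXU^TX')$ is symmetric in $X$ and $X'$. By (4.4),

$$C_0[\psi]\approx c_0\,[\,i\operatorname{sgn}(t)\,\bar\psi\,].$$

Next put

$$w_0=\operatorname{diag}(n,n^2,\dots,n^n,\;n^{-1},n^{-2},\dots,n^{-n}),\qquad g=[\,i\operatorname{sgn}t\,],\qquad h=[\mathbf 1_{|t|\le\pi/k}].$$

The Toeplitz matrix in $h$ is positive semidefinite with trace $n/k$, so (i) holds. The matrix $\Sigma_0e$ is diagonal, so (ii) holds. The first two claims in (iii) follow from $\Gamma=\sum_{j\ge0}T_0(C_0T_0)^j$.

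On a matrix $[X]$, the map $T_0$ multiplies $X_{jl}$ by

$$\frac{n^{j-l}-1}{n^{j-l}+1},\tag{4.5}$$

which is within $2/n$ of $\operatorname{sgn}(j-l)$.

The function $\big(\frac{1+\lambda}{1-\lambda}\big)^\beta$ belongs to the Hardy space $H^2$ of the unit disc. It has real Taylor coefficients and constant term $1$, and its boundary values are

$$F(t)=|\cot(t/2)|^\beta\exp\big(\tfrac{i\pi\beta}2\operatorname{sgn}t\big).$$

Take $\psi=i\operatorname{Im}F$, so that $\psi=ic_0\operatorname{sgn}(t)\operatorname{Re}F$. Multiplying each $\hat\psi(j)$ by $\operatorname{sgn}j$ produces $\operatorname{Re}F-1$. Therefore

$$T_0[\psi]\approx[\operatorname{Re}F-1],\qquad C_0T_0[\psi]\approx[\psi]-c_0g .$$

Thus $(I-C_0T_0)[\psi]\approx c_0g$. Since $\|\Gamma\|_2$ is bounded uniformly in $n$, we get $c_0\Gamma g\approx[\operatorname{Re}F-1]$. By (4.3),

$$\frac{\langle h,\Gamma g\rangle}N\longrightarrow\frac1{2\pi c_0}\int_{-\pi/k}^{\pi/k}(\operatorname{Re}F-1)\,dt\ \ge\ \frac{\cos(\frac{\pi\beta}2)\cot^\beta(\frac\pi{2k})-1}{c_0k}.$$

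We have $c_0<1$ and $\cos(\frac{\pi\beta}2)(\frac2\pi)^\beta>\pi^{-1/2}>\frac12$. So the last expression exceeds $\frac12k^{\beta-1}$ for large $k$. A sufficiently large $n$ now gives (iii). □

For the rest of this subsection, fix $\rho_p,\rho_d>0$ and $0<\sigma<\min\{\alpha,\frac12-\alpha\}$. The constants in $O$, $\Omega$ and $\Theta$ depend only on $c,\sigma,\rho_p,\rho_d$. We apply Lemma 4.4 with $\beta=\alpha-\sigma/2$, so that $c_0<c$. Put

$$\eta=\min\Big\{\frac{c-c_0}2,\ \frac{1-c_0}3\Big\},$$

and fix $k\ge2$ so large that the lemma holds and $\frac38\eta k^\beta\ge k^{\alpha-\sigma}$. This also fixes $N$ and $w_0$.

**Lemma 4.5.** *Let $m\ge1$ and $R=k^m$. There are a product $\mathcal V_m$ of $\Theta(R)$ copies of $\mathbb S^N$, a self-adjoint map $C$ on $\mathcal V_m$ with $\|C\|_\infty\le c$, and a point $w_*$ whose blocks all equal $w_0$ or $e$, such that*

$$\|D_{w_*}(e,0)\|_\infty=\Omega(R^{\alpha-\sigma}).$$

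*Proof.* Take a rooted tree with the root on level $m$. Each vertex on a level $j\ge2$ has $k$ children on level $j-1$, and each vertex on level $1$ has one child on level $0$. Attach a copy of $\mathbb S^N$ to each vertex $i$. On levels $j\ge1$ put $(w_{*i},C_i,h_i)=(w_0,C_0,h)$. On level $0$ put $(w_{*i},C_i,h_i)=(e,0,e)$. Define

$$(Cu)_i=C_iu_i+\frac\eta N\Big(g\sum_{l\text{ child of }i}\langle h_l,u_l\rangle+h_i\,\langle g,u_{\mathrm{parent}(i)}\rangle\Big),$$

where the last term is omitted at the root. This map is self-adjoint. We have $\|g\|_1\le N$, and $\sum_l\|h_l\|_1\le N$ over the children of any vertex. Hence $\|C\|_\infty\le c_0+2\eta\le c$.

Let $\zeta$ solve (4.1) with $w=w_*$, $b=e$ and $f=0$, and let $u=T_{w_*}\zeta+\Sigma_{w_*}e$. By uniqueness and symmetry, the blocks of $\zeta$ and $u$ depend only on the level. Call them $\zeta_j$ and $u_j$. Since $T_e=0$ and $\Sigma_e=I$, we have $u_0=e$. For $1\le j\le m$ put

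$$X_j=\frac{\langle g,u_j\rangle}N,\qquad Y_j=\frac{k\langle h,u_j\rangle}N,$$

and let $Y_0=1$ and $X_{m+1}=0$. By Lemma 4.4(ii), $u_j$ may be replaced by $T_0\zeta_j$ in these definitions, and

$$\zeta_j=C_0T_0\zeta_j+\eta\,(Y_{j-1}g+X_{j+1}h)\qquad(1\le j\le m).\tag{4.6}$$

Hence $T_0\zeta_j=\eta\Gamma(Y_{j-1}g+X_{j+1}h)$.

Let $\gamma=\eta k\langle h,\Gamma g\rangle/N$, so that $\gamma\ge\frac12\eta k^\beta$. We have $\|\eta\Gamma\|_2\le\frac13$, $\|g\|_2^2\le N$ and $\|h\|_2^2\le N/k$. Therefore $\gamma^2\le k/9$, and

$$|Y_j-\gamma Y_{j-1}|\le\tfrac13|X_{j+1}|,\qquad|X_j|\le\tfrac13|Y_{j-1}|+\tfrac\gamma k|X_{j+1}| .$$

Suppose that $|X_{j+1}|\le|Y_j|$, which is true for $j=m$. The first inequality gives

$$\tfrac34\gamma|Y_{j-1}|\le|Y_j|\le\tfrac32\gamma|Y_{j-1}| .$$

The second then gives $|X_j|\le(\frac13+\frac16)|Y_{j-1}|\le|Y_{j-1}|$. By downward induction, these estimates hold for all $j$. Thus

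$$\|\zeta_m\|_2\ge\|T_0\zeta_m\|_\infty\ge|Y_m|\ge(3\gamma/4)^m\ge R^{\alpha-\sigma}.\tag{4.7}$$

The root block of $D_{w_*}(e,0)$ is $\Sigma_0\zeta_m-T_0e$. Since $\Sigma_0$ is a fixed invertible map on $\mathbb S^N$, the lemma follows. □

The iterates are only approximately centered, so we need a version of this bound that survives perturbation.

**Lemma 4.6.** *Let $m$ be sufficiently large, $\xi=R^{-3\sigma}$ and $0<\nu_*\le\xi^2$. There is $a\in\mathcal V_m$ such that the problem $(C,a)$ satisfies (3.1) and has the following property. Suppose that $(x,s)$ is strictly feasible for $P_\nu$, with*

$$\delta_2\le\xi,\qquad|\nu/\nu_*-1|\le R^{-\alpha-4\sigma}.$$

*If the full NT step with parameter $\theta$ ends in $\mathcal K\times\mathcal K$, then $\theta=O(R^{-(\alpha-\sigma)})$.*

*Proof.* Let $1/p=\alpha+\sigma$, so that $2<p<1/\alpha$ and $K_p=O(1)$. Put $z_*=w_*-w_*^{-1}$, and define $a$ by

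$$(1-\nu_*)a+\nu_*a^0=\sqrt{\nu_*\mu^0}\,\big(z_*-C\varphi(z_*)\big).$$

Then $z(\nu_*)=z_*$ by (3.6), and $\|a\|_\infty=O(\sqrt{\nu_*})=O(\xi)$. By (3.7), condition (3.1) holds for large $m$.

*The center is close to $w_*$.* Between $\nu_*$ and $\nu$, the last term of (3.6) changes by $O(|\nu/\nu_*-1|)$ in the spectral norm. In the $p$-norm it therefore changes by $O(R^{1/p}R^{-\alpha-4\sigma})=O(\xi)$. Corollary 2.5 and $c\Lambda_p<1$ give $\|z(\nu)-z_*\|_p=O(\xi)$. Since $w(\nu)=\frac12\big(z(\nu)+\varphi(z(\nu))\big)$, we also get $\|w(\nu)-w_*\|_\infty=O(\xi)$.

*The scaling point $w$ of $(x,s)$ is close to $w_*$.* Write $w(\nu)=Gu$ with $G=P(w)^{1/2}$. Both $(x,s)$ and the center are feasible for $P_\nu$, and $S$ is positive semidefinite. Hence $\langle v-u,\,v-u^{-1}\rangle\ge0$, which rearranges to

$$\langle v,\;u+u^{-1}-2e\rangle\le\|v-e\|_2^2\le\xi^2 .$$

Since $u+u^{-1}-2e\in\mathcal K$ and $\lambda_{\min}(v)\ge\frac12$, this forces $\|u-e\|_\infty=O(\xi)$. Applying $G$ gives $(1-O(\xi))w\preceq w(\nu)\preceq(1+O(\xi))w$. Therefore $\|w-w_*\|_\infty=O(\xi)$.

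*The direction is large.* The maps $T_w$ and $\Sigma_w$ act blockwise. Each block has the fixed size $N$, and these maps depend smoothly on the corresponding block of $w$, which lies near $w_0$ or $e$. So

$$\|T_w-T_{w_*}\|_p+\|\Sigma_w-\Sigma_{w_*}\|_p=O(\xi).$$

The inverses of $I-CT_w$ and $I-CT_{w_*}$ have $p$-norm $O(1)$. By (4.1) and the resolvent identity,

$$\|D_w(e,0)-D_{w_*}(e,0)\|_p=O(\xi R^{1/p})=O(R^{\alpha-2\sigma}).$$

By linearity,

$$d=D_w(v^{-1}-v,\,0)-\theta D_w(e,0)+D_w\big(\theta(e-v^{-1}),\,f\big).$$

The first term has Frobenius norm $O(\xi)$. Since $\|f\|_\infty=O(\theta\sqrt\nu)=O(\theta\xi)$, the third term has $p$-norm $O(\theta R^{\alpha-2\sigma})$. For large $m$, Lemma 4.5 now yields

$$\|d\|_\infty\ge\theta\,\Omega(R^{\alpha-\sigma})-O(\xi).$$

If $v+d_x$ and $v+d_s$ lie in $\mathcal K$, then $2v+b\pm d\in\mathcal K$. Hence $\|d\|_\infty\le\|v+(1-\theta)v^{-1}\|_\infty\le3$, and the bound on $\theta$ follows. □

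### 4.4. Complexity analysis

We can now state the main result.

**Theorem 4.7.** *Let $c\in(0,1)$ and $\alpha=\frac2\pi\arctan c$.*

(a) *Let an MSLCP over any symmetric cone of rank $r\ge2$ satisfy (1.2) and (3.1). Take $\tau=\tau_c$. There is a fixed $\theta$ of order $1/(\omega r^\alpha\log r)$, depending only on $c$, $r$ and $\omega$, for which the algorithm is successful and uses*

$$O(\omega\,r^\alpha L\log r)$$

*NT steps. The implied constants depend only on $c$.*

*In* (b) *and* (c), *fix $\rho_p,\rho_d>0$, $0<\tau\le1$ and $0<\varepsilon\le\mu^0/4$.*

(b) *Let $0<\beta<\alpha$. For all sufficiently large $r$ and every fixed $\theta\in[r^{-\beta},\frac12]$, there is an MSLCP with $\mathcal V=\mathbb S^r$, satisfying (1.2) and (3.1), on which the algorithm is not successful.*

(c) *Let $0<\beta<\alpha/(1+\alpha)$. For all sufficiently large $r$, there is an MSLCP with $\mathcal V=\mathbb S^r$, satisfying (1.2) and (3.1), on which every successful adaptive run with updates in $(0,\frac12]$ has at least $r^\beta$ main iterations.*

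*Proof.* (a) Let $\kappa=\min\{\frac12-\alpha,\ 1/\log_2r\}$ and $1/p=\alpha+\kappa$. Then $2\le p<1/\alpha$ and $r^{1/p}\le2r^\alpha$. Since $(\tan t)/t$ is increasing,

$$1-c\Lambda_p=1-\frac{\tan(\pi\alpha/2)}{\tan(\pi(\alpha+\kappa)/2)}\ge\frac{\kappa}{\alpha+\kappa}\ge2\kappa .$$

Hence $K_p\le1/c+1/(2\kappa)=O(\log r)$, and the value

$$\theta=\frac{\tau_c}{6\omega\,r^\alpha\big(1/c+1/(2\kappa)\big)}$$

satisfies (4.2). Initially $\delta_2=0$. By Lemma 4.3, every main iteration stays strictly feasible and has at most $\log_2(1/\alpha)$ steps. There are at most $L/\theta$ main iterations.

(b) Choose $\sigma$ so small that $(\alpha-\sigma)/(1+6\sigma)>\beta$. Let $\nu_*$ be the first power of $1-\theta$ that is at most $1/r$. Since $\theta\le\frac12$, we have $\nu_*>1/(2r)$.

Take the direct product of $\lceil\xi^{-2}\rceil$ copies of the problem in Lemma 4.6. Its rank is $\Theta(R^{1+6\sigma})$. Choose the largest $m$ for which this rank is at most $r$. Then $R^{1+6\sigma}=\Theta(r)$, and $\nu_*\le1/r\le\xi^2$ for large $r$, as the lemma requires. Add scalar factors with $C=0$ and $a=0$ to make the rank exactly $r$.

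Suppose that the run is successful. Since $r\nu_*\mu^0\ge\varepsilon$, some main iteration starts with $\nu=\nu_*$ and $\delta_2<1$. The Newton system splits over the factors, and $\delta_2^2$ is the sum of their contributions. So one copy has $\delta_2\le\xi$. Lemma 4.6 gives

$$\theta=O\big(r^{-(\alpha-\sigma)/(1+6\sigma)}\big),$$

which contradicts $\theta\ge r^{-\beta}$ for large $r$.

To pass to $\mathbb S^r$, regard the product as the algebra of block diagonal matrices. The orthogonal projection $\Pi$ onto this algebra is a contraction in the spectral norm. So $C\Pi$ is self-adjoint on $\mathbb S^r$ and $\|C\Pi\|_\infty\le c$. By uniqueness in (3.5) and (4.1), the problem $(C\Pi,a)$ has the same solution and the same iterates.

(c) Choose $\sigma$ so small that $(\alpha-\sigma)/(1+\alpha+10\sigma)>\beta$. Let $\nu_*$ range over the geometric grid in $J=[\frac1{4r},\frac1r]$ that starts at $\frac1{4r}$ and has ratio $1+R^{-\alpha-4\sigma}$. For each grid point, take $\lceil\xi^{-2}\rceil$ copies of the problem in Lemma 4.6. The product of all these problems has rank $\Theta(R^{1+\alpha+10\sigma})$. Choose $m$, pad the rank and pass to $\mathbb S^r$ as in (b).

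Every $\nu\in J$ satisfies $|\nu/\nu_*-1|\le R^{-\alpha-4\sigma}$ for some grid point. As in (b), each main iteration of a successful run that starts with $\nu\in J$ has $\theta=O(R^{-(\alpha-\sigma)})$. The first value $\nu\le1/r$ exceeds $1/(2r)$, and the run cannot stop before $\nu<1/(4r)$. So it has $\Omega(R^{\alpha-\sigma})$ main iterations, which is at least $r^\beta$ for large $r$. □

On simpler cones the power of $r$ disappears.

**Corollary 4.8.** *Assume (1.2), (3.1) and $r\ge4$. Suppose that $\mathcal K$ is an orthant, or that $\mathcal K$ is a product of second-order cones and $c<1/\sqrt2$. Then there are $\tau$ and $\theta$, depending only on $c$ and $\omega$, for which the algorithm is successful and uses $O(\omega L\log\log r)$ NT steps.*

*Proof.* On the orthant, $T_w$ is diagonal with entries in $(-1,1)$. So $\|T_w\|_t\le\Lambda:=1$ for all $t$. On a factor of rank two and for $t\ge2$,

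$$\|T_wh\|_t\le\|T_wh\|_2\le\|h\|_2\le\sqrt2\,\|h\|_t ,$$

so we may take $\Lambda:=\sqrt2$. In both cases $c\Lambda<1$. The proofs of Lemmas 4.2 and 4.3 then apply to every $p\ge2$, with $K_t$ and $\bar K$ replaced by $\Lambda+(1-c\Lambda)^{-1}$. Take $p=\log_2r$, for which $r^{1/p}=2$. □

Finally, the same exponent governs the sensitivity of the problem itself.

**Corollary 4.9.** *Fix $c\in(0,1)$. Let $H(r)$ be the supremum of the spectral-norm Lipschitz constants of $\bar q\mapsto(x^*,s^*)$, over all MSLCPs of rank $r$ that satisfy (1.2). Then $r^{\alpha-o(1)}\le H(r)\le O(r^\alpha\log r)$.*

*Proof.* The linear map $\bar q\mapsto a$ changes spectral norms by a factor between $1-c$ and $1+c$, so we may work with $a$. By (3.5) and Corollary 2.5, a change $\Delta a$ moves each of $x^*$ and $s^*$ by at most

$$\frac{1+\Lambda_p}{2(1-c\Lambda_p)}\,r^{1/p}\|\Delta a\|_\infty$$

in the $p$-norm. The choice of $p$ in Theorem 4.7(a) gives the upper bound.

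For the lower bound, delete level $0$ from the tree of Lemma 4.5, and compress $C$ to the remaining blocks. Let every block of $z^*$ be

$$\operatorname{diag}(n,\dots,n^n,\,-n,\dots,-n^n),$$

and put $a=z^*-C|z^*|$. The absolute value is smooth at the invertible point $z^*$. Its derivative multiplies entries by divided differences, which on matrices $[X]$ are exactly the numbers (4.5). So this derivative agrees with $T_0$ on such matrices.

By (4.6), each $\zeta_j$ with $j\ge1$ has the form $[X]$. Let $\Delta a$ equal $\eta g$ on level $1$ and $0$ elsewhere. Then (4.6) says that $(\zeta_j)_{j\ge1}$ solves the linearization of (3.5) in the direction $\Delta a$. By the implicit function theorem, it is the derivative of $z^*=x^*-s^*$ in that direction. Since $\|\Delta a\|_\infty\le1$, inequality (4.7) shows that the Lipschitz constant is $\Omega(R^{\alpha-\sigma})$, while the rank is $\Theta(R)$. Padding with scalar factors gives every large rank, and $\sigma>0$ can be taken arbitrarily small. □

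## 5. Concluding Remarks

For self-adjoint MSLCPs satisfying (1.2), we have determined the best fixed barrier update of the full-NT step infeasible algorithm up to a factor $r^{o(1)}$. The exponent $\frac2\pi\arctan c$ takes every value in $(0,\frac12)$ as $c$ varies. It is the value of $1/p$ at which the norm of the matrix Hilbert transform reaches $1/c$. The upper bound requires no change to the steps of the algorithm, only new values of $\theta$ and $\tau$.

The lower bounds do not say that these problems are hard for every method. The map in (3.5) is a contraction in the Frobenius norm, so the modulus iteration converges at a rate independent of the rank. Theorem 4.7 and Corollary 4.8 show that the interior-point algorithm nearly shares this property on the orthant and loses it on the semidefinite cone.

For adaptive updates we have only located the worst-case exponent in $[\alpha/(1+\alpha),\,\alpha]$. Both endpoints equal $2c/\pi+O(c^2)$ as $c\to0$, but the exact value remains open.
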